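\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hspace*{\fill}$\Box$\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Truthfulness Can Cost a Polynomial Factor in Communication-Efficient Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare truthful mechanisms with non-truthful algorithms for combinatorial auctions with $n$ bidders and $m$ items, in the communication model. We construct two artificial classes of monotone valuations on which the approximation ratios differ by a polynomial factor. In the first class, for $n$ up to $m^{1/2-\gamma}$ and any fixed $\gamma>0$, an algorithm achieves a ratio of $1+2^{-m}$ with $O(m)$ bits. Yet no universally truthful mechanism with polynomial worst-case communication beats $(1-o(1))n$. This is asymptotically the largest possible gap. The same class has a truthful-in-expectation FPTAS, so the gap between the two notions of randomized truthfulness is equally large. In the second class, for $n$ up to $m^{1/3-\gamma}$, an algorithm achieves a ratio of $1+1/\log n$. Yet every truthful-in-expectation mechanism with polynomial expected communication has ratio $\Omega(\sqrt n/\log n)$. To our knowledge, only constant-factor gaps were previously known for truthful combinatorial auctions in this model.
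\end{abstract}

\section{Introduction}

How much approximation must an efficient algorithm give up in order to be truthful? Lavi, Mu'alem and Nisan \cite{LMN03} exhibited a setting where the loss is a factor of $2$. Papadimitriou, Schapira and Singer \cite{PSS08} proved a polynomial loss for combinatorial public projects. Dobzinski \cite{D09} showed that the loss can be unbounded: in a variant of multi-unit auctions, an FPTAS exists while efficient deterministic truthful mechanisms have no bounded ratio. He also asked whether the factor of $2$ that separates universally truthful from truthful-in-expectation mechanisms \cite{DD09} can be increased.

These lower bounds all use settings in which the mechanism cannot freely discard value. Either all items must be allocated, or everybody enjoys the same project. This is what allows one to prove that truthful mechanisms are affine maximizers. In a combinatorial auction, valuations are monotone, a bidder cares only about his own bundle, and items may be left unsold. There are then truthful mechanisms of other kinds, and much less is known. Polynomial gaps have been proved for mechanisms that use value queries or run in polynomial time \cite{D11,DuV11,DoV12}, but those proofs do not apply when only communication is limited. For the communication model, Dobzinski \cite{D16} introduced the taxation complexity framework. Using it, Assadi, Khandeparkar, Saxena and Weinberg \cite{AKSW20} obtained the first separation, for two XOS bidders: algorithms recover $3/4$ of the optimum and truthful mechanisms about $3/4-1/240$ at most. Ron, Thomas, Weinberg and Zhang \cite{RTWZ24} separated $1/2$ from $0.366$ for deterministic mechanisms and three bidders who are subadditive or single-minded. We are not aware of a super-constant gap for any class of valuations. (Lower bounds for dominant-strategy protocols \cite{DRV22,Q26} concern a stronger incentive requirement than the one used here.)

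The gap in a combinatorial auction cannot be unbounded. A second-price auction for the grand bundle has ratio $n$, and there is a universally truthful $O(\sqrt m)$-approximation with polynomial communication for all monotone valuations \cite{DNS06}. We show that these two guarantees can be essentially the best available, even on a class that algorithms solve almost exactly. Fix a small constant $\gamma>0$.

\begin{itemize}
\item For $n=\lfloor m^{1/2-\gamma}\rfloor$ there is a class on which an algorithm has ratio $1+2^{-m}$ and uses $O(m)$ bits. A deterministic or universally truthful mechanism for this class has ratio at least $(1-o(1))n$, unless its worst-case communication is $2^{\Omega(m^{2\gamma})}$ (Theorem~\ref{thm:universal}).
\item The same class has a truthful-in-expectation FPTAS (Theorem~\ref{thm:fptas}). This answers the question of \cite{D09} with a gap of $(1-o(1))n$, for worst-case communication.
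\item For $n=\lfloor m^{1/3-\gamma}\rfloor$ there is a second class on which an algorithm has ratio $1+1/\log n$ and uses $O(m)$ bits. A truthful-in-expectation mechanism for this class has ratio $\Omega(\sqrt n/\log n)$, unless its expected communication is $2^{\Omega(m^{3\gamma})}$ (Theorem~\ref{thm:tie}). This remains true if bidders may gain a little by lying.
\end{itemize}

In particular, no general method turns approximation protocols for combinatorial auctions into efficient truthful mechanisms at a sub-polynomial loss, under any of the three standard notions of truthfulness. As in \cite{D09}, our classes are built for the purpose of the separation. We prove nothing new about submodular, XOS or subadditive valuations. Nor do we separate mechanisms from algorithms on the class of all monotone valuations, where algorithms themselves cannot do much better than $\sqrt m$ \cite{N02}.

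Both classes rest on one idea. Bidders can be served together only if they agree on some questions and on the answers to them. One bidder privately knows a question, and another privately holds an exponentially long table of answers. An algorithm simply lets them talk. In a truthful mechanism, however, the first bidder must not wish that he had asked a different question, and ruling this out takes much of the table. Neither proof uses a characterization of truthful mechanisms.

\vspace{0.1in}\noindent\textbf{The Setting}: there are $m$ items and $n\ge2$ bidders. Bidder $i$ privately holds a valuation $v_i$ on sets of items, which is monotone and satisfies $v_i(\emptyset)=0$. All valuations come from one publicly known class. An allocation consists of disjoint bundles $S_1,\ldots,S_n$, which need not cover the items, and its welfare is $\sum_i v_i(S_i)$. An algorithm has ratio $\alpha$ if on every profile its expected welfare is at least $1/\alpha$ times the optimum.

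\vspace{0.1in}\noindent We count only the bits that the bidders send. An FPTAS is a $(1+\epsilon)$-approximation that uses $\mathrm{poly}(m,1/\epsilon)$ bits. Our classes are finite and their values are integers of $O(m)$ bits, so no hardness comes from numerical precision. Logarithms are to base $2$.

\section{Preliminaries: Truthful Protocols and Contracts}

A deterministic protocol is a binary tree. At each internal node a designated bidder broadcasts a bit that depends on his valuation, and each leaf is labeled with an allocation. The profiles that reach a given leaf form a product set; this is the \emph{rectangle property}. A randomized protocol is a distribution over deterministic ones. Its \emph{worst-case communication} is the maximum number of bits over all profiles and coins. Its \emph{expected communication} is the maximum over profiles of the expected number of bits.

A mechanism is a protocol together with payments, and a bidder's profit is his value minus his payment. In the lower bounds, payments are arbitrary real functions of the profile and the coins, with finite expectations. The protocol does not have to compute them, and we do not assume individual rationality.

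\begin{definition}
A deterministic mechanism is truthful if, whatever the valuations of the others, no bidder increases his profit by acting according to another valuation in the class. A universally truthful mechanism is a distribution over deterministic truthful mechanisms. A randomized mechanism is $\delta$-truthful in expectation if no such deviation increases a bidder's expected profit by more than $\delta$. When $\delta=0$ it is truthful in expectation.
\end{definition}

We now use items to enforce agreement between bidders, in the spirit of Nisan's construction for set packing \cite{N02}. There are $n$ \emph{roles}. Every two roles share a \emph{contract}, which is a string of $d$ bits. A \emph{plan} for role $i$ is a tuple $y=(y_j)_{j\ne i}$ with $y_j\in\{0,1\}^d$; it proposes a contract with every other role. Let $Y_i$ be the set of these plans.

There is an item $e_i$ for each role, and an item $(i,j,h,b)$ for all $i<j$, $h\in\{1,\ldots,d\}$ and $b\in\{0,1\}$. This makes $dn(n-1)+n$ items. Any further items are worthless. The bundle of a plan $y\in Y_i$ is
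\[
B_i(y)=\{e_i\}\cup\{(i,j,h,y_j[h]): j>i,\ h\le d\}\cup\{(j,i,h,1-y_j[h]): j<i,\ h\le d\}.
\]
For $i\ne j$, the bundles $B_i(y)$ and $B_j(z)$ are disjoint exactly when $y_j=z_i$. Two bundles of the same role always intersect.

\begin{definition}
The valuation with role $i$ and weights $w:Y_i\to\mathbb Z_{\ge0}$ is
\[
v(S)=\max\{w(y): B_i(y)\subseteq S\},
\]
where the maximum of the empty set is $0$. A bidder is served if his value for his bundle is positive. In that case his plan is the lexicographically first $y$ that attains the maximum.
\end{definition}

Such a valuation is monotone and normalized. It gives value $w(y)$ to $B_i(y)$ and value $0$ to bundles $B_j(z)$ of other roles. We will use two facts repeatedly. At most one bidder of each role is served. If two bidders are served, then their plans agree on the contract between their roles.

\section{The Power of Universally Truthful Mechanisms vs.\ Algorithms}\label{sec:universal}

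We first show that a truthful mechanism with little communication can present a bidder with only a few different menus. We then show that so few menus do not allow two bidders to agree on a contract.

Let $m\ge2n^2$, and put
\[
\ell=\lfloor m/(2n^2)\rfloor,\qquad Q=\{0,1\}^\ell,\qquad N=2^\ell,\qquad \eta=2^{-m}.
\]
Take $d=2\ell$, for which there are enough items. We view the contract between roles $i<j$ as a pair in $Q\times Q$: a \emph{question} from $i$ and an \emph{answer} from $j$.

A valuation in the class $\V$ has a role $i$, a \emph{level} $\lambda\in\{1,2,4,\ldots,2^{3m+1}\}$, and a set $T\subseteq Y_i$ of \emph{acceptable} plans. Its weights are arbitrary integers in $[\lambda,(1+\eta)\lambda]$ on $T$, and are $0$ outside $T$. The set $T$ is of one of two kinds.
\begin{itemize}
\item \textbf{Flexible:} $T=Y_i$.
\item \textbf{Rigid:} there is a question $q_{ij}\in Q$ for each $j>i$, and a table $f_{ij}:Q\to Q$ for each $j<i$. A plan $y$ is acceptable if the question in $y_j$ is $q_{ij}$ for all $j>i$, and $y_j$ has the form $(q,f_{ij}(q))$ for all $j<i$.
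\end{itemize}

The hard distribution is as follows. Let $\lambda_0=2^{2m}$, $K=2\ell N$ and $H=2\lambda_0$. Bidder $i$ has role $i$ and level $\lambda_0$, and is rigid with uniformly random questions and tables. He also has uniformly random numbers $\theta_{ijh}\in\{0,\ldots,K-1\}$ for $j>i$ and $h\le\ell$. All these choices are independent. His weight for an acceptable plan is
\[
w_i(y)=\lambda_0+\sum_{j>i}\sum_{h\le \ell}\theta_{ijh}\cdot(\text{bit $h$ of the answer in $y_j$}).
\]
The double sum is at most $2n\ell^22^\ell\le 2^{n+4\ell}\le2^m=\eta\lambda_0$. So these valuations belong to $\V$, and their values are at most $H$. We call them \emph{hard}.

The next lemma adapts the main idea of \cite{D16}, which is to let a bidder's valuation imitate his menu. Arbitrary valuations of this form would normally make the class impossible to approximate. We avoid this by adding a huge constant to all weights, which makes the valuation nearly constant and hence harmless to an algorithm.

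\begin{lemma}\label{lem:menus}
Fix a deterministic truthful mechanism for $\V$ that uses at most $c$ bits, and a bidder $i$. One can assign to every hard $v_{-i}$ a function $u:Y_i\to\mathbb Z$, using at most $2^c$ different functions, so that the following holds. If $v_i$ is hard and bidder $i$ is served at $(v_i,v_{-i})$, then his plan maximizes $w_i-u$ over $Y_i$.
\end{lemma}

\begin{proof}
Call $v_{-i}$ \emph{live} if some hard $v_i$ is served against it. The requirement is vacuous for the other profiles, so we consider only live ones.

Fix a live $v_{-i}$. By truthfulness, each bundle $S$ that bidder $i$ can obtain against $v_{-i}$ has a single price $P(S)$, and he always receives a most profitable obtainable bundle. Let $M(y)$ be the least price of an obtainable bundle that contains $B_i(y)$, or $\infty$ if there is none. Some $M(y)$ is finite. Shifting all prices by a constant, we may assume that $\min_yM(y)=M(y_0)=0$. If a valuation $v$ with role $i$ and weights $w$ receives $S$, then
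\begin{equation}\label{eq:menu}
v(S)-P(S)\ \ge\ w(z)-M(z)\qquad\text{for all }z\in Y_i .
\end{equation}
We assign to $v_{-i}$ the function $u(y)=\lfloor\min\{M(y),H\}\rfloor$.

Suppose a hard $v_i$ is served with bundle $S$ and plan $y$. Since $u(y)\le M(y)\le P(S)$, inequality \eqref{eq:menu} gives $w_i(y)-u(y)\ge w_i(z)-M(z)$ for all $z$. Taking $z=y_0$ shows that $w_i(y)-u(y)\ge0$. If $M(z)\ge H$, then $w_i(z)-u(z)\le0$. If $M(z)<H$, then $w_i(y)-u(y)>w_i(z)-u(z)-1$, and both sides are integers. In both cases $w_i(y)-u(y)\ge w_i(z)-u(z)$, as required.

It remains to count the functions $u$. Let $\lambda_1=2^{3m+1}$, so that $\eta\lambda_1=H<\lambda_1$. Let $v^u$ be the valuation with role $i$ and weights $\lambda_1+u$. It is a flexible member of $\V$. Let $S$ be the bundle that $v^u$ receives against $v_{-i}$.

We claim that $S$ contains the bundle of some plan in $Y_i$. Suppose not, and let $S_0$ be a bundle with which some hard $v_i$ is served. Both $v^u$ and $v_i$ value $S$ at $0$. As $v^u$ weakly prefers $S$, we have $P(S_0)-P(S)\ge\lambda_1$. As $v_i$ weakly prefers $S_0$, we have $P(S_0)-P(S)\le H$. This is a contradiction.

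Write $u(S)=\max\{u(y):B_i(y)\subseteq S\}$. By the definition of $u$ we have $u(S)\le P(S)$. Inequality \eqref{eq:menu} for $v^u$ and $z=y_0$ gives the reverse inequality. Hence $P(S)=u(S)$.

Now let $v'_{-i}$ be another live profile, with corresponding $P',M',u'$. Suppose that $(v^u,v_{-i})$ and $(v^{u'},v'_{-i})$ reach the same leaf. Both give bidder $i$ the bundle $S$, so $P'(S)=u'(S)$ as well. By the rectangle property, $(v^{u'},v_{-i})$ and $(v^u,v'_{-i})$ also reach this leaf. Applying \eqref{eq:menu} to these two profiles gives, for all $z$,
\[
u'(S)-u(S)\ge u'(z)-M(z),\qquad u(S)-u'(S)\ge u(z)-M'(z).
\]
Both $M$ and $M'$ take the value $0$, and $u,u'\ge0$. So both left-hand sides are nonnegative, and therefore both are zero. Thus $M\ge u'$. Since $u'$ is integer-valued and at most $H$, this implies $u\ge u'$. By symmetry $u=u'$. There are at most $2^c$ leaves, and so at most $2^c$ functions.
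\end{proof}

\begin{lemma}\label{lem:served}
Under the hard distribution, a deterministic truthful mechanism for $\V$ that uses at most $c$ bits serves at most $1+n^2(c+3)/(2N)$ bidders in expectation.
\end{lemma}

\begin{proof}
For each bidder $i$, let $u_i$ be the function assigned to $v_{-i}$ by Lemma~\ref{lem:menus}, and let $T_i$ be his acceptable set. Call bidder $i$ \emph{ambiguous} if two maximizers of $w_i-u_i$ over $T_i$ contain different answers from some $j>i$.

We bound the probability of this by the isolation argument of \cite{MVV87}. Fix $j>i$, a position $h$, and all random choices except $\theta_{ijh}$. This fixes $u_i$. Split $T_i$ according to bit $h$ of the answer from $j$. The maximum of $w_i-u_i$ on one part does not depend on $\theta_{ijh}$, and on the other part it is $\theta_{ijh}$ plus a constant. So the two maxima are equal for at most one value of $\theta_{ijh}$. By a union bound, bidder $i$ is ambiguous with probability at most $n\ell/K=n/(2N)$.

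Next fix $i<j$, and fix all random choices of bidder $i$ except the question $q_{ij}$. For each of the at most $2^c$ possible functions $u$, define $G_u:Q\to Q$ as follows. Set $q_{ij}=q$, take the lexicographically first maximizer of $w_i-u$ over $T_i$, and let $G_u(q)$ be the answer from $j$ in this plan. The family $\{G_u\}$ does not depend on $v_{-i}$.

If $i$ and $j$ are both served, their common contract is $(q_{ij},f_{ji}(q_{ij}))$. If in addition $i$ is not ambiguous, Lemma~\ref{lem:menus} implies that
\begin{equation}\label{eq:guess}
G_{u_i}(q_{ij})=f_{ji}(q_{ij}).
\end{equation}
A fixed function agrees with the random table $f_{ji}$ in at least $t$ places with probability at most $\binom Nt N^{-t}\le1/t!\le2^{1-t}$. Hence the largest number of places in which some $G_u$ agrees with $f_{ji}$ has expectation at most
\[
\sum_{t\ge1}\min\{1,2^{c+1-t}\}=c+2 .
\]
The question $q_{ij}$ is uniform and independent of $v_{-i}$, which determines both $u_i$ and $f_{ji}$. So \eqref{eq:guess} holds with probability at most $(c+2)/N$.

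Every served bidder $i$, except the one with the largest index, is ambiguous or satisfies \eqref{eq:guess} for some $j>i$. The expected number of served bidders is therefore at most $1+n\cdot\frac n{2N}+\binom n2\frac{c+2}N$.
\end{proof}

Ignoring incentives, the problem is easy. Each bidder announces his role and level, and for each role we select a bidder of highest level, breaking ties by index. The selected bidders announce their questions, and then their answers to the questions addressed to them. A rigid bidder uses his own questions and tables. Flexible bidders and vacant roles use the all-zero string. This determines all contracts, and each selected bidder receives the bundle of the resulting plan.

These bundles are disjoint and all the plans are acceptable. So the welfare is at least the sum of the selected levels. No allocation serves two bidders of one role, so the optimum is at most $1+\eta$ times this sum. The protocol uses $O(n\log m+n^2\ell)=O(m)$ bits. For $\epsilon<2^{-m}$ the bidders can send their entire valuations with $\mathrm{poly}(1/\epsilon)$ bits, so we have an FPTAS.

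On a hard profile the optimum is at least $n\lambda_0$, while each served bidder contributes at most $(1+\eta)\lambda_0$. Applying Lemma~\ref{lem:served} to every deterministic mechanism in the support of a universally truthful one, and averaging, we obtain the following.

\begin{theorem}\label{thm:universal}
Let $n\ge2$, $m\ge2n^2$ and $\ell=\lfloor m/(2n^2)\rfloor$. Combinatorial auctions with valuations in $\V$ have a deterministic algorithm with ratio $1+2^{-m}$ that uses $O(m)$ bits. Every universally truthful mechanism for $\V$ with worst-case communication $c$ has ratio at least
\[
\frac{n}{(1+2^{-m})\bigl(1+n^2(c+3)\,2^{-\ell-1}\bigr)} .
\]
\end{theorem}

For $n\le m^{1/2-\gamma}$ and $c\le2^{\ell/2}$ the bound is $(1-o(1))n$ as $m\to\infty$, which matches the auction for the grand bundle. For $n=\lfloor\sqrt m/\log m\rfloor$ and any polynomial $c$ it is $(1-o(1))\sqrt m/\log m$, which is within a factor of $O(\log m)$ of the general upper bound of \cite{DNS06}.

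\section{The Power of Universally Truthful Mechanisms vs.\ Truthful-in-Expectation Ones}

The algorithm above fails to be truthful because a flexible bidder may pretend to be rigid in order to obtain a slightly better plan. A monetary fee for doing so would have to be large for bidders of high level and small for bidders of low level. A small risk of receiving nothing has exactly this property. Withholding bundles with a carefully chosen probability is an idea of Dobzinski and Dughmi \cite{DD09}.

Let $16\eta\le\epsilon\le1$ and $\rho=\epsilon/4$. Run the algorithm of Section~\ref{sec:universal}, with the following changes. For a selected bidder, let $k\in\{0,1,2\}$ be the number of stages, out of the question stage and the answer stage, in which he announced a nonzero string. Let $\lambda^*$ be the least level with which he would have been selected for the role that he announced. With probability $(1-\rho)^k$ he receives his bundle and pays $\frac34\lambda^*$. Otherwise he receives nothing and pays nothing. Unselected bidders pay nothing.

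\begin{lemma}
This mechanism is truthful in expectation and has ratio at most $1+\epsilon$.
\end{lemma}

\begin{proof}
Consider a bidder with level $\lambda$, and suppose that the others follow the protocol. If he is not selected, his profit is $0$. If he is selected for a role other than his own, his profit is at most $0$. If he is selected for his own role, then $\lambda^*$, the identities of the other selected bidders, and the questions addressed to him do not depend on the level that he announced.

Suppose that he is not selected when truthful. Then either no level gets him selected for his role, or $\lambda\le\lambda^*/2$. In the latter case his value is at most $(1+\eta)\lambda^*/2\le\frac34\lambda^*$. So no deviation yields a positive profit.

Suppose that he is selected when truthful. Then his price is $p=\frac34\lambda^*\le\frac34\lambda$, and his expected profit is positive. It suffices to consider deviations in the questions and answers. If he is rigid, any such deviation produces an unacceptable plan. If he is flexible, following the protocol yields at least $\lambda-p$, while any such deviation yields at most
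\[
(1-\rho)\bigl((1+\eta)\lambda-p\bigr)\le(\lambda-p)-\rho\lambda/4+\eta\lambda\le\lambda-p .
\]

Finally, the ratio is at most $(1+\eta)/(1-\rho)^2\le(1+\epsilon/16)/(1-\epsilon/4)^2\le1+\epsilon$.
\end{proof}

For $\epsilon<16\eta$ we can run VCG on the entire valuations with $\mathrm{poly}(1/\epsilon)$ bits. Together with Theorem~\ref{thm:universal} this gives:

\begin{theorem}\label{thm:fptas}
Combinatorial auctions with valuations in $\V$ have a truthful-in-expectation FPTAS, whose worst-case communication is $O(m)$ for every $\epsilon\ge2^{4-m}$. If $n\le m^{1/2-\gamma}$ for a fixed $\gamma>0$, then every universally truthful mechanism for $\V$ with polynomial worst-case communication has ratio at least $(1-o(1))n$.
\end{theorem}

\section{The Power of Truthful-in-Expectation Mechanisms vs.\ Algorithms}

Truthful-in-expectation mechanisms can have very many menus \cite{D16}, so we need another class and another argument. Each bidder will hold guesses for the answers of the others, and will get a small bonus when many of his guesses appear in the outcome. We plant one question on which all of his guesses are correct. The protocol cannot notice this question, but the bidder can collect the bonus by asking it. We then show that this lie is profitable unless the bidder is rarely served. Comparing profits along a chain of valuations follows the direct approach of \cite{D11,DuV11}. There, the good deviation is hidden from value queries; here it is hidden in the joint input of several bidders.

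In this section let $\ell=\lfloor m/(2n^3)\rfloor$, and assume that $\ell\ge4\log n$. Again $Q=\{0,1\}^\ell$ and $N=2^\ell$. Let $L$ be an integer with $\log n\le L\le n$, and put $\Lambda=2L+1$.

A \emph{project} is a pair $x=(q,a)\in Q^n\times Q^n$, consisting of a question $q_i$ and an answer $a_i$ for every role. Take $d=2n\ell$, for which there are enough items. We identify $x$ with the plan that proposes $x$ as every contract. Bundles of projects for different roles are disjoint only if the projects are equal.

A valuation in the class $\W$ has a role $i$ and weights $w$ in $\{0,\ldots,\Lambda\}$ that vanish on all plans other than projects. We require that there be a question $t\in Q$ and a table $f:Q^n\to Q$ such that
\begin{equation}\label{eq:secure}
w(q,a)\ \ge\ \frac{L}{L+1}\max_x w(x)\qquad\text{whenever } q_i=t \text{ and } a_i=f(q).
\end{equation}

Let $r=\lceil\sqrt n\,\rceil$. A \emph{type} of bidder $i$ is a tuple $(k,t,f,g)$. It consists of a level $k\in\{0,\ldots,L\}$, a question $t\in Q$, a table $f:Q^n\to Q$, and \emph{guesses} $g=(g_j)_{j\ne i}$ with $g_j:Q^n\to Q$. Define
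\begin{align*}
T&=\{(q,a): a_i=f(q)\text{ and }q_i=t\},\\
Z&=\{(q,a): a_i=f(q)\text{, and }a_j=g_j(q)\text{ for at least $r$ indices }j\ne i\}.
\end{align*}
The valuation of this type has role $i$. Its weight is $L+k+1$ on $Z$, is $L+k$ on $T\setminus Z$, and is $0$ elsewhere. It satisfies \eqref{eq:secure}, so it belongs to $\W$.

In the hard distribution, all components of all types are independent. Questions, tables and guesses are uniform. The level is $k$ with probability $p_k=2^{-k-1}$ for $k<L$, and is $L$ with probability $p_L=2^{-L}$. Note that $p_k\le2p_{k+1}$ for all $k<L$.

Call a bidder \emph{lucky} if his bundle contains $B_i(x)$ for some $x$ in his set $Z$. Call him \emph{lonely} if he is served and fewer than $r$ other bidders are served.

\begin{lemma}\label{lem:count}
For every allocation rule, at most $r$ bidders are lonely. Under the hard distribution, the expected number of lucky bidders is at most $5\sqrt n+1$.
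\end{lemma}

\begin{proof}
If some bidder is lonely, then at most $r$ bidders are served. This proves the first claim.

For a project $(q,a)$, call a pair $i\ne j$ a \emph{match} if bidder $i$'s guess for $j$ at $q$ equals $a_j$. For a fixed project, the pairs are matches independently, each with probability $1/N$. Since $n^2\le\sqrt N$, there are $5n$ or more matches with probability at most $(n^2/N)^{5n}\le N^{-5n/2}$. There are $N^{2n}$ projects. So except with probability $N^{-n/2}\le1/n$, every project has fewer than $5n$ matches.

All lucky bidders are lucky through one and the same project, and each accounts for at least $r$ of its matches. Outside the exceptional event there are thus at most $5n/r\le5\sqrt n$ lucky bidders. The exceptional event adds at most $1$ to the expectation.
\end{proof}

The next lemma says that a planted agreement cannot be detected. It uses a standard entropy argument, of the kind used for set disjointness \cite{R92,BJKS04}.

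\begin{lemma}\label{lem:plant}
Let $\Omega$ be a finite set, and let $G,F\in\Omega^Q$ be independent and uniform. Obtain $\widetilde G$ from $G$ by replacing $G_t$ with $F_t$, for an independent uniform $t\in Q$. Let $\Pi$ be a public-coin two-party protocol with a binary output, whose expected communication on $(G,F)$ is at most $c$. Then
\[
\Pr[\Pi(\widetilde G,F)=1]\le\Pr[\Pi(G,F)=1]+\sqrt{c/N}.
\]
\end{lemma}

\begin{proof}
By concavity of the square root, we may fix the coins. Consider a leaf whose rectangle $X\times Y$ has probability $\mu>0$ under $(G,F)$. Let $\alpha_t$ and $\beta_t$ be the distributions of coordinate $t$ of a uniform element of $X$ and of $Y$, respectively.

Given $t$, the pair $(\widetilde G,F)$ is distributed as $(G,F)$ conditioned on $G_t=F_t$. So it reaches this leaf with probability $\mu|\Omega|\sum_\omega\alpha_t(\omega)\beta_t(\omega)$. For $x,y\ge0$ we have $xy\ge\min\{x,1\}+\min\{y,1\}-1$. Apply this to $x=|\Omega|\alpha_t(\omega)$ and $y=|\Omega|\beta_t(\omega)$, and average over $\omega$. This gives
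\[
|\Omega|\sum_\omega\alpha_t(\omega)\beta_t(\omega)\ge1-\Delta(\alpha_t)-\Delta(\beta_t),
\]
where $\Delta$ is the total variation distance from the uniform distribution.

Let $D$ denote relative entropy with respect to the uniform distribution, in nats. By Pinsker's inequality, $\Delta(\alpha_t)+\Delta(\beta_t)\le\sqrt{D(\alpha_t)+D(\beta_t)}$. By subadditivity of entropy, $\sum_t(D(\alpha_t)+D(\beta_t))\le\ln(1/\mu)$. Averaging over $t$, the pair $(\widetilde G,F)$ reaches the leaf with probability at least $\mu-\mu\sqrt{\ln(1/\mu)/N}$.

Summing over the leaves with output $0$, the probability of output $0$ drops by at most
\[
\sum_{\text{leaves}}\mu\sqrt{\ln(1/\mu)/N}\le\sqrt{\frac1N\sum_{\text{leaves}}\mu\ln(1/\mu)}\le\sqrt{c/N}.
\]
The last step holds because the entropy of the leaf is at most its expected depth.
\end{proof}

Fix a mechanism for $\W$ that is $\delta$-truthful in expectation and has expected communication at most $c$. Fix a bidder $i$. Let $\pi_k$, $z_k$ and $s_k$ be the probabilities that he is served, lucky and lonely, respectively, under the hard distribution conditioned on his level being $k$.

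\begin{lemma}\label{lem:cycle}
For every $k<L$,
\[
\pi_k\le\Lambda\Bigl(z_k+z_{k+1}+s_{k+1}+\sqrt{(c+1)/N}\Bigr)+3\delta .
\]
\end{lemma}

\begin{proof}
Draw the types of the other bidders from the hard distribution, and let $f_j$ be the table of bidder $j$. Independently draw uniform $t,t',f,g$ for bidder $i$. Define planted guesses by
\[
\widetilde g_j(q)=\begin{cases}f_j(q)&\text{if }q_i=t',\\ g_j(q)&\text{otherwise.}\end{cases}
\]
We consider four types of bidder $i$:
\[
\tau=(k,t,f,g),\qquad \tau^+=(k+1,t,f,g),\qquad \tau'=(k+1,t',f,g),\qquad \widetilde\tau=(k,t,f,\widetilde g).
\]
Together with the types of the others, $\tau$ follows the hard distribution conditioned on level $k$. Each of $\tau^+$ and $\tau'$ follows it conditioned on level $k+1$. Let $U_k$ be the expected profit of $\tau$, and let $U_{k+1}$ be the common expected profit of $\tau^+$ and $\tau'$. Let $\widetilde U$ be the expected profit of $\widetilde\tau$, and let $\widetilde z$ be the probability that $\widetilde\tau$ is lucky. All of these refer to truthful play.

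The incentive constraints hold for every fixed profile of the others. So we may apply them to each realization of the random choices above and then average. We do this for three deviations.

\emph{Type $\tau^+$ imitates $\tau$.} Whenever $\tau$ is served, $\tau^+$ values the bundle at exactly $1$ more than $\tau$ does. Hence
\[
U_{k+1}\ge U_k+\pi_k-\delta .
\]

\emph{Type $\tau$ imitates $\widetilde\tau$.} These types have the same level and the same set $T$. Unless $\widetilde\tau$ is lucky, $\tau$ values its bundle at least as much as $\widetilde\tau$ does. Hence
\[
U_k\ge\widetilde U-\Lambda\widetilde z-\delta .
\]

\emph{Type $\widetilde\tau$ imitates $\tau'$.} Suppose that $\tau'$ is served and is neither lucky nor lonely. Then its value is $L+k+1$, and its project $(q,a)$ satisfies $q_i=t'$ and $a_i=f(q)$. At least $r$ other bidders are served with the same project. Each such bidder $j$ has positive weight for it, so $a_j=f_j(q)=\widetilde g_j(q)$. The project therefore lies in the set $Z$ of $\widetilde\tau$, and $\widetilde\tau$ also values the bundle at $L+k+1$. If $\tau'$ is not served, its value is $0$. In the remaining cases the imitator loses at most $\Lambda$. Hence
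\[
\widetilde U\ge U_{k+1}-\Lambda(z_{k+1}+s_{k+1})-\delta .
\]

Adding the three inequalities gives $\pi_k\le\Lambda(\widetilde z+z_{k+1}+s_{k+1})+3\delta$.

To bound $\widetilde z$, view the mechanism as a protocol between bidder $i$ and all the others. For $b\in Q$, let $G_b$ list the values $g_j(q)$ for all $j\ne i$ and all $q$ with $q_i=b$. Let $F_b$ list the corresponding values $f_j(q)$. Treat all other components of the types, including $t$ and $f$ but not $t'$, as public coins. At the end, bidder $i$ sends one more bit that says whether he is lucky. The lists $G$ and $F$ are independent and uniform, and $\widetilde g$ arises by replacing $G_{t'}$ with $F_{t'}$. Lemma~\ref{lem:plant} gives $\widetilde z\le z_k+\sqrt{(c+1)/N}$.
\end{proof}

The algorithm for $\W$ is similar to the previous one. For each role, select a bidder with the largest maximum weight. The selected bidders announce their questions $t$, which determines $q$. They then announce their answers $f(q)$. Vacant roles use zeros. Each selected bidder receives the bundle of the resulting project. The optimum is at most the sum of the selected maximum weights, so by \eqref{eq:secure} the ratio is at most $1+1/L$.

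\begin{theorem}\label{thm:tie}
Let $n\ge2$ and $\ell=\lfloor m/(2n^3)\rfloor\ge4\log n$, and let $L$ be an integer with $\log n\le L\le n$. Combinatorial auctions with valuations in $\W$, whose values lie in $\{0,\ldots,2L+1\}$, have a deterministic algorithm with ratio $1+1/L$ that uses $O(m)$ bits. Every mechanism for $\W$ that is $(L/\sqrt n)$-truthful in expectation and has expected communication at most $2^\ell/n-1$ has ratio at least $\sqrt n/(225L)$.
\end{theorem}

\begin{proof}
Only the lower bound remains. Here $\delta=L/\sqrt n$ and $\sqrt{(c+1)/N}\le1/\sqrt n$. Multiply the inequality of Lemma~\ref{lem:cycle} by $p_k$, and sum over $k<L$ and over the bidders. For level $L$ use $\pi_L\le1$ and $np_L\le1$. Since $p_k\le2p_{k+1}$, we get
\[
\E[\#\text{served}]\le1+\Lambda\bigl(3\,\E[\#\text{lucky}]+2\,\E[\#\text{lonely}]+\sqrt n\bigr)+3L\sqrt n .
\]
By Lemma~\ref{lem:count} and $r\le2\sqrt n$, the expression in parentheses is at most $20\sqrt n+3\le23\sqrt n$. Also $1+3L\sqrt n\le2\Lambda\sqrt n$. So at most $25\Lambda\sqrt n$ bidders are served in expectation, and the expected welfare is at most $25\Lambda^2\sqrt n\le225L^2\sqrt n$.

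On every profile in the support, some project lies in the sets $T$ of all the bidders. The optimum is therefore at least $nL$, and the theorem follows.
\end{proof}

Taking $L=\lceil\log n\rceil$ and $n\le m^{1/3-\gamma}$ gives the bound stated in the abstract. For $n=\lfloor m^{1/3-\gamma}\rfloor$ the gap is $\Omega(m^{1/6-\gamma/2}/\log m)$. Universally truthful mechanisms are truthful in expectation, so the theorem also bounds them when only their expected communication is limited.

Unlike Theorem~\ref{thm:universal}, this bound is not known to be tight. The square root arises because a mechanism can use the answers of unserved roles to make about $n/r$ bidders lucky. We leave open whether truthfulness in expectation can cost a factor of $\Omega(n)$ in a combinatorial auction, and whether a super-constant gap occurs in one of the standard valuation classes.

\begin{thebibliography}{99}

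\bibitem{AKSW20} S.~Assadi, H.~Khandeparkar, R.~R.~Saxena, and S.~M.~Weinberg. Separating the communication complexity of truthful and non-truthful combinatorial auctions. In \emph{STOC}, 2020.

\bibitem{BJKS04} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68(4), 2004.

\bibitem{D09} S.~Dobzinski. A note on the power of truthful approximation mechanisms. arXiv:0907.5219, 2009.

\bibitem{D11} S.~Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In \emph{STOC}, 2011.

\bibitem{D16} S.~Dobzinski. Computational efficiency requires simple taxation. In \emph{FOCS}, 2016.

\bibitem{DD09} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}, 2009.

\bibitem{DNS06} S.~Dobzinski, N.~Nisan, and M.~Schapira. Truthful randomized mechanisms for combinatorial auctions. In \emph{STOC}, 2006.

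\bibitem{DRV22} S.~Dobzinski, S.~Ron, and J.~Vondr\'ak. On the hardness of dominant strategy mechanism design. In \emph{STOC}, 2022.

\bibitem{DoV12} S.~Dobzinski and J.~Vondr\'ak. The computational complexity of truthfulness in combinatorial auctions. In \emph{EC}, 2012.

\bibitem{DuV11} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. In \emph{FOCS}, 2011.

\bibitem{LMN03} R.~Lavi, A.~Mu'alem, and N.~Nisan. Towards a characterization of truthful combinatorial auctions. In \emph{FOCS}, 2003.

\bibitem{MVV87} K.~Mulmuley, U.~V.~Vazirani, and V.~V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem{N02} N.~Nisan. The communication complexity of approximate set packing and covering. In \emph{ICALP}, 2002.

\bibitem{PSS08} C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of being truthful. In \emph{FOCS}, 2008.

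\bibitem{Q26} F.~V.~Qiu. The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773, 2026.

\bibitem{R92} A.~A.~Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106(2), 1992.

\bibitem{RTWZ24} S.~Ron, C.~Thomas, S.~M.~Weinberg, and Q.~Zhang. Communication separations for truthful auctions: Breaking the two-player barrier. In \emph{FOCS}, 2024.

\end{thebibliography}

\end{document}
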